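# Global parameter identification in sigmoidal networks of any width under arbitrary switching

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line back propagation for a sum of $n$ sigmoids with unknown positive weights is studied. For two nodes, Kojić and Annaswamy obtained almost global convergence when the input switches between two values. We prove such a theorem for every $n$. Given a bound on the true weights, we choose $n$ input levels for which the unmodified algorithm converges from every positive initial estimate with distinct entries. The order of the levels, the dwell times and the gain are arbitrary, provided that no level is abandoned. The same levels serve all true weights outside a set of arbitrarily small measure. For three nodes, no finite set of levels serves all weights.

## 1 Introduction

A network used for adaptive identification sees one input at a time, in an order that the designer may not control. Its weights therefore follow a switched system, in which correcting one error may increase all the others. Kojić and Annaswamy [1] analyzed this system for two sigmoidal nodes by a phase-plane argument that needs neither slow adaptation nor periodic switching. They offered it as a first step towards a global theory. The question left open is whether such convergence is peculiar to the plane.

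Later work does not appear to answer this question. Convergence results for nonlinear parametrizations use other estimators [2, 3] or a convexity-type hypothesis [4]. Results on identifiability from finitely many inputs [5, 6] do not concern the dynamics. Benign loss landscapes are known for infinitely wide networks [7], for two ReLU nodes [8], and for totally positive kernels [9]. They concern the averaged loss, which need not decrease under switching. For linear equations, relaxed projections in any order have finite total length [10], and inconsistent equations give bounded orbits [11]. The corresponding nonlinear theory is local [12].

We show that convergence under arbitrary switching holds at every width, for suitable levels. These levels drive the network into saturation, where the nodes adapt at very different speeds. The fast nodes may oscillate for a long time, and we must show that no switching pattern can use this oscillation to push the next node the wrong way. We do so with piecewise linear Lyapunov functions.

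The construction uses Fourier–Motzkin elimination and a theorem of Lovász on generic hyperplane sections [13, 14]. Its triangular form was suggested by the way Knothe maps arise from strongly anisotropic costs [15]. No result of [1] is used.

## 2 Main result

For $n\ge2$, consider

$$y=\sum_{i=1}^n g(\theta_i,u(t)),\qquad g(\lambda,u)=\frac{1-e^{-u\lambda}}{1+e^{-u\lambda}}, \tag{1}$$

under the following assumptions.

(A1) $u$ is measurable and takes values in a set of positive levels $u_1,\dots,u_n$.

(A2) $\theta\in\pi=(0,\infty)^n$.

Let $L$ be the set of permutations of $\theta$, and let $E$ be the set of vectors having two equal entries. The estimator is

$$\dot{\hat\theta}_i=-\gamma(t)\,\tilde y\,\frac{\partial g(\hat\theta_i,u)}{\partial\hat\theta_i},\qquad \tilde y=\sum_{i=1}^n g(\hat\theta_i,u)-y, \tag{2}$$

where the gain $\gamma\ge0$ is locally integrable.

**Definition 2.1** The switching is *persistent* if $\int_{\{t:\,u(t)=u_j\}}\gamma\,dt=\infty$ for every $j$.

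All the $\hat\theta_i$ solve the same scalar equation, so their order is preserved. By symmetry we take both $\theta$ and $\hat\theta$ to be increasing.

Our aim is to choose the levels so that every trajectory starting in $\pi\setminus E$ converges to $L$ under persistent switching. The levels have the form

$$u_j=U-v_j,\qquad 0<v_1\ll\dots\ll v_n\ll U.$$

Lemma 2.1 chooses the $v_j$. Lemmas 2.2 and 2.3 provide the Lyapunov functions and the coordinates in which they apply. Lemma 2.4 gives the resulting inequality, valid for all switching signals.

Put

$$V(\lambda)=(e^{v_j\lambda})_{j=1}^n,\qquad c_k=V(\theta_k),\qquad W_k(\lambda)=\frac{V(\lambda)-c_k}{\lambda-\theta_k},$$

with $W_k$ extended continuously to $\theta_k$. We define finite sets $\mathcal F_k\subset\mathbb R^n$, scaling each $F\in\mathcal F_k$ so that $F\cdot c_k=1$. The set $\mathcal F_1$ consists of the scaled coordinate vectors. The set $\mathcal F_{k+1}$ consists of the scaled differences of distinct members of $\mathcal F_k$.

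When these scalings are possible, $\mathcal F_k$ spans $\{c_1,\dots,c_{k-1}\}^\perp$, the $c_k$ are independent, and $\mathcal F_{n+1}$ is empty. The *top index* of a vector is the index of its last nonzero entry.

**Lemma 2.1** Given $R,\delta>0$, there are $\Delta>0$ and $v_1,\dots,v_n$ with the following property. Outside a set of measure less than $\delta$, every increasing $\theta\in(0,R]^n$ has $\theta_k-\theta_{k-1}\ge\Delta$ (with $\theta_0=0$), its sets $\mathcal F_k$ are defined, and:

(P1) If $F\in\mathcal F_k$ has top index $l$ and $\lambda\ge\theta_{k-1}+\Delta/3$, then $F_le^{v_l\lambda}>\sum_{j<l}|F_j|e^{v_j\lambda}$. For distinct $F,F'\in\mathcal F_k$, the top index of $F-F'$ is the larger of their top indices.

(P2) $F\cdot W_k(\lambda)>0$ for $F\in\mathcal F_{k+1}$ and $\lambda\ge\theta_k$.

(P3) If the differences of $p$ pairs of distinct members of $\mathcal F_k$ form a minimal linearly dependent family, then the vectors in these pairs span a space of dimension $p$.

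We call such a $\theta$ *regular*.

*Proof.* Choose $\Delta$ so that the gap condition excludes little measure. Let $v_1=1$. Given $v_1,\dots,v_{l-1}$, choose $b_l>0$ so that

$$\operatorname{meas}\{\lambda\in[0,R]:|G\cdot V(\lambda)|<b_l\}<\delta'$$

for every $G$ with $\|G\|_1=1$ and top index less than $l$. This is possible for any $\delta'>0$, by analyticity and compactness. Then choose $v_l$, rationally independent of its predecessors, so that

$$\min(v_l/v_{l-1},\ e^{v_l\Delta/3})\ge 8e^{v_{l-1}R}/b_l\quad\text{and}\quad v_l>v_{l-1}. \tag{3}$$

For a vector with top index $l$, write $|F|'=\sum_{j<l}|F_j|$. We show inductively that, after small exclusions,

$$|F_l|e^{v_l\theta_{k-1}}\ge(b_l/4)|F|'\qquad(F\in\mathcal F_k). \tag{4}$$

For $k=1$ we have $|F|'=0$. In general, (3) and (4) make the top term of $F\cdot V(\lambda)$ at least twice the sum of the moduli of the others when $\lambda\ge\theta_{k-1}+\Delta/3$. Thus $F$ can be scaled, the inequality in (P1) holds, and

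$$2/3\le F_le^{v_l\theta_k}\le2,\qquad e^{v_{l-1}R}|F|'\le1.$$

Let $F\ne F'$ belong to $\mathcal F_k$, with the top index $l$ of $F$ at least that of $F'$. Their span contains a vector $G$, unique up to sign, with $G_l=0$ and $\|G\|_1=1$. It depends only on $\theta_1,\dots,\theta_{k-1}$. Exclude the $\theta_k$ for which $|G\cdot c_k|<b_l$. The difference $F-F'$ is proportional to $H=G-(G\cdot c_k)F$, and

$$|H|'\le2,\qquad |H_l|e^{v_l\theta_k}\ge2b_l/3.$$

This proves (4) for $k+1$ and the rest of (P1). The number of pairs is bounded in terms of $n$, so by Fubini's theorem the excluded measure is $O(\delta')$.

For $F\in\mathcal F_{k+1}$ and $d>0$,

$$F\cdot V(\theta_k+d)=\sum_jF_je^{v_j\theta_k}(e^{v_jd}-1).$$

Since $(e^{vd}-1)/v$ increases with $v$, (3) and (4) again make the top term at least twice the rest. This gives (P2).

For (P3) we use Lovász's theorem [13, 14]. For nonzero subspaces $Y_1,\dots,Y_p$ of $\mathbb R^n$ and all $c$ outside a proper algebraic set,

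$$\dim\sum_i(Y_i\cap c^\perp)=\min\sum_I\Big(\dim\sum_{i\in I}Y_i-1\Big),$$

where the minimum is over partitions of $\{1,\dots,p\}$ into blocks $I$. Apply this to the planes spanned by the pairs, which do not depend on $\theta_k$. By rational independence, $V(\theta_k)$ avoids the algebraic set for almost every $\theta_k$.

For a minimal dependent family the left side is $p-1$. Each proper block $I$ is independent and so contributes at least $|I|$. Hence the minimum is attained by the partition with one block, which gives (P3). ∎

A *step function* on a convex polyhedral cone with nonempty interior is a function that is constant on each open cell cut out by finitely many hyperplanes through the origin. Its *values at* a point are its values on the cells whose closures contain that point. Their diameter in the maximum norm is denoted by $\operatorname{osc}$.

**Lemma 2.2** Let $t_1,\dots,t_N$ be distinct linear forms on such a cone $\mathcal C$. Let $S$ be a vector-valued step function having $s_1,\dots,s_N$ among its components. Let $\omega(\xi)$ be the largest of $\operatorname{osc}_\xi S$ and the values at $\xi$ of those $|s_i-s_j|$ for which $t_i(\xi)=t_j(\xi)$. Suppose that $A\ge1$ and

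$$t_i(\xi)<t_j(\xi)\ \Longrightarrow\ s_j-s_i>15A^2\omega(\xi)\quad\text{for all values at }\xi. \tag{5}$$

Then there is a step function $\psi$ on $\mathbb R\times\mathcal C$, with all its hyperplanes transversal to the direction $(1,0)$, such that all values at $(x,\xi)$ satisfy

$$\operatorname{sgn}(x-t_i(\xi))\,(\psi-s_i)>A\operatorname{osc}_{(x,\xi)}(\psi,S)\qquad\text{whenever }x\ne t_i(\xi). \tag{6}$$

*Proof.* Call the hyperplanes $x=t_i(\xi)$ walls. Let $\Omega>0$ bound both the diameter of the range of $S$ and the length of the interval spanned by all values of the $s_i$. We prove in addition that $\psi$ can be kept within $2A\Omega$ of that interval.

Let $\Lambda$ be a subspace whose translations preserve the cone, the walls and $S$. We use induction on its codimension, and construct a $\Lambda$-invariant $\psi$. First we find a solution $\psi_P$ near each $P=(x,\xi)\notin\Lambda$. Write $\omega=\omega(\xi)$. If $t_i(\xi)<t_j(\xi)$, then every value of $s_j$ at $\xi$ exceeds every value of $s_i$ there by more than $(15A^2-1)\omega$.

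*Case (a): no wall contains $P$.* If there are walls on both sides, let $\psi_P$ be the midpoint of the gap between the corresponding values. Otherwise take the constant $2A\Omega$ beyond all the values, on the required side. Then (6) holds near $P$. In codimension one this is the only case.

*Case (b): some walls contain $P$.* Retain only these walls, and replace the cone and $S$ by their conical germs at $P$. Hypothesis (5) persists, and the data are now invariant under $\Lambda+\mathbb RP$. Apply the induction hypothesis with $\Omega'=\min(\Omega,2\omega)$.

For a discarded wall, the left side of (6) near $P$ exceeds $(15A^2-1-4A)\omega\ge10A^2\omega$. The oscillation is at most $(1+4A)\Omega'\le10A\omega$. So (6) holds for these walls too. If $\omega=0$, use any sufficiently small positive $\Omega'$ instead.

The unit sphere of the cone modulo $\Lambda$ is compact. Combine finitely many $\psi_P$ by a continuous partition of unity on it. Inequality (6) and the range bound are preserved by convex combinations. Only finitely many values of the $\psi_P$ occur, so (6) holds with a uniform margin. We may therefore replace the partition of unity by its values at sample points in the cells of a sufficiently fine arrangement. The hyperplanes of this arrangement can be chosen transversal to $(1,0)$, because $(1,0)\notin\Lambda$. ∎

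Fix a regular $\theta$ and $0\le m\le n$. A pointed convex polyhedral cone $\mathcal K\subset\mathbb R^n$ with nonempty interior is *admissible* if $F\cdot r>0$ for all $F\in\mathcal F_{m+1}$ and $r\in\mathcal K\setminus\{0\}$. When $m$ nodes are near their targets, the vector of output errors will have the form

$$e=\sum_{i=1}^m q_ic_i+r+N(q,\tau),\qquad r\in\mathcal K, \tag{7}$$

where $N:\mathbb R^{m+1}\to\mathbb R^n$ is $\varepsilon$-Lipschitz and $N(0,\tau)=0$. For $F\in\mathcal F_k$, $k\le m$, write

$$\varphi_F=F\cdot\Big(\sum_{i\ge k}q_ic_i+r\Big)=q_k-t_F(q_{k+1},\dots,q_m,r).$$

The next lemma removes $N$ without altering any sign.

**Lemma 2.3** For small $\varepsilon$ there are coordinates

$$\tilde q_k=q_k+D_k(q_k,\dots,q_m,r,\tau),\qquad r\in\mathcal K,$$

with $D_k$ being $O(\varepsilon)$-Lipschitz and $D_k(0,0,\tau)=0$, such that $e$ and $\sum\tilde q_ic_i+r$ have the same signs, entry by entry.

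*Proof.* We use repeatedly that a small Lipschitz perturbation of an invertible linear map is bi-Lipschitz and onto. Write $\xi_k=(q_k,\dots,q_m,r,\tau)$, at first allowing all $r\in\mathbb R^n$. To each $F\in\mathcal F_k$, $k\le m$, we attach a wall

$$Z_F=\{q_k=T_F(\xi_{k+1})\},$$

where $T_F-t_F$ is $O(\varepsilon)$-Lipschitz and vanishes at $(0,0,\tau)$. These walls will satisfy:

$(*)$ If $F$ is in the span of some members of $\mathcal F_k$, then $Z_F$ contains the intersection of their walls.

For $k=1$ take the sets $\{e_j=0\}$. Property $(*)$ is trivial since $\mathcal F_1$ is independent.

Suppose the walls are defined for some $k<m$. Each pair $P=(F,F')$ in $\mathcal F_k$ gives a set $Z_P=\{T_F=T_{F'}\}$, which is a graph of the required kind. Let $P_1,\dots,P_p$ have minimally dependent differences, and let $\xi\in Z_{P_2}\cap\dots\cap Z_{P_p}$. By (P3), the vectors in these pairs span a space $\Sigma$ of dimension $p$. The differences of $P_2,\dots,P_p$ form a basis of $\Sigma_0=\Sigma\cap c_k^\perp$.

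Choose a basis of $\Sigma$ from the vectors in the pairs. By choosing $q_k$ and adding some $\nu\in\Sigma_0$ to $r$, we can reach the intersection of its $p$ walls, since the linear part of this system is invertible. By $(*)$, the resulting point is on the wall of every vector in the pairs. Thus $\xi+\nu$ lies in every $Z_{P_i}$. But the equations for $P_2,\dots,P_p$ have only one solution $\nu\in\Sigma_0$. Hence $\nu=0$ and $\xi\in Z_{P_1}$.

For $p=2$ this shows that pairs giving the same $G\in\mathcal F_{k+1}$ give the same wall, which we call $Z_G$. For general $p$ it proves $(*)$.

Now restrict to $r\in\mathcal K$ and define $D_m,\dots,D_1$ in turn. On $Z_F$ prescribe

$$D_k=d_F:=t_F(\tilde q_{k+1},\dots,\tilde q_m,r)-T_F(\xi_{k+1}).$$

Each $d_F$ is $O(\varepsilon)$-Lipschitz, and

$$|d_F-d_{F'}|\le O(\varepsilon)|T_F-T_{F'}|. \tag{8}$$

For $k=m$, this holds because $|d_F|=O(\varepsilon)|r|$, while $|T_F-T_{F'}|\ge c|r|$ by admissibility. For $k<m$, the left side vanishes on the corresponding $Z_G$, while $|T_F-T_{F'}|\ge c|q_{k+1}-T_G|$.

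By (8), $D_k$ is well defined and $O(\varepsilon)$-Lipschitz on the union of the walls. Extend it with the same constant by McShane's formula. Then $\tilde q_k$ increases with $q_k$, and $\varphi_F(\tilde q,r)$ vanishes on $Z_F$. The case $k=1$ is the assertion. ∎

**Definition 2.2** An *$\varepsilon$-motion* on a compact time interval consists of absolutely continuous $q,r,\tau$ as in (7), an integrable $a(t)\in\mathbb R^n$, and constants $\kappa_i>0$, such that $a_j\ne0$ implies $a_je_j>0$, and

$$|\dot q_i+\kappa_i\,a\cdot c_i|\le\varepsilon\kappa_i|a|,\qquad \kappa_{i+1}\le\varepsilon\kappa_i,\qquad |\dot r|+|\dot\tau|\le\varepsilon\kappa_m|a|. \tag{9}$$

For $m=0$, (9) is omitted. We put

$$\ell=\int|a|\,dt,\qquad B=\sum_{i=1}^m\kappa_i^{-1}\sup(|q_i|+\dots+|q_m|+|r|).$$

**Lemma 2.4** For sufficiently small $\varepsilon$, every $\varepsilon$-motion satisfies the following, with $c,C>0$ independent of the motion.

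(a) $\int a\cdot w\,dt\ge c\ell-CB$ for every unit vector $w\in\mathcal K$. If $m=n$, this also holds for $w=0$.

(b) Let $1\le m<n$, and let $w^l$ be $V(\theta_m+\Delta/3)$ with its entries $j<l$ replaced by zero. If $r\ne0$ and $|q|\le K|r|$ throughout, then $\int a\cdot w^l\,dt\ge-CB$. Here $\varepsilon$ and $C$ may depend on $K$.

If $r\in-\mathcal K$, the same statements hold with $-a$ in place of $a$.

*Proof.* The last sentence follows by changing signs, and the case $m=0$ is immediate. The coordinates of Lemma 2.3 preserve (9), up to a constant factor in $\varepsilon$, and change $B$ and $K$ only by constants. So we may assume $N=0$.

(a) By compactness it suffices to treat a single $w$. Put $p_{m+1}=w$. For $k=m,\dots,1$, apply Lemma 2.2 with $x=q_k$, the forms $t_F$ for $F\in\mathcal F_k$, and

$$s_F=-F\cdot p_{k+1},\qquad S=(p_{k+1},(s_F)).$$

Call the result $\psi_k$, and put $p_k=p_{k+1}+\psi_kc_k$. Then (6) says that $F\cdot p_k$ has the sign of $\varphi_F$ and exceeds $A_k$ times the oscillation in modulus.

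We must check (5). For $k=m$ it holds with any $A_m$. Indeed, $S$ is constant, and for $r\ne0$ the $t_F$ and the $s_F$ are in the same strict order.

For $k<m$, the differences $t_{F'}-t_F$ and $s_{F'}-s_F$ are the same multiple of $\varphi_G$ and $G\cdot p_{k+1}$, for some $G\in\mathcal F_{k+1}$. Where $\varphi_G=0$, the function $G\cdot p_{k+1}$ takes both signs. Hence $\omega\le C\operatorname{osc}p_{k+1}$. Thus (5) follows from (6) at the preceding stage, if we choose $1=A_1\ll\dots\ll A_m$.

Let $\Psi_k=\int_0^{q_k}\psi_k\,dq_k$. Since the hyperplanes of $\psi_k$ are transversal to the $q_k$-axis, $\Psi_k$ is a continuous piecewise linear function of $(q_k,\dots,q_m,r)$. Set $\Psi=\sum\kappa_k^{-1}\Psi_k$, so that $|\Psi|\le CB$.

At almost every time, $\dot\Psi$ is the derivative of one of the linear pieces adjacent to the current point. By (9),

$$\dot\Psi=-\sum_k\psi_k\,a\cdot c_k+O(\varepsilon)|a|=a\cdot w-a\cdot p_1+O(\varepsilon)|a|.$$

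If $a_j\neq0$, the $j$th entry of $p_1$ has the sign of $a_j$. It is bounded away from zero because $p_1$ has finitely many values. Therefore

$$\dot\Psi\le a\cdot w-c|a|, \tag{10}$$

and (a) follows by integration.

(b) Write $w=w^l$. Call $F$ *outer* if its top index is at least $l$, and *inner* otherwise. By (P1), for members of $\mathcal F_1,\dots,\mathcal F_{m+1}$:

- $F\cdot w>0$ if $F$ is outer, and $F\cdot w=0$ if $F$ is inner;
- a difference involving an outer vector is outer, so each of these sets has outer members.

Let $\rho(r)$ be a linear form positive on $\mathcal K\setminus\{0\}$. For $k\le m$, let $h_k=\varphi_F$ for the outer $F\in\mathcal F_k$ minimizing $F\cdot w$.

Choose positive $\beta_m,\dots,\beta_1$ successively as follows. Suppose that $h_i\ge\beta_i\rho/2$ for all $i>k$. By descending induction, every outer form at stage $k+1$ is then at least $c\rho$. Taking differences, we see that the outer forms at stage $k$ are strictly ordered as the numbers $F\cdot w$, so $h_k$ is the least. We also see that every inner form is at most $h_k-3\beta_k\rho$, if $\beta_k$ is small.

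Restrict $(q_{k+1},\dots,q_m,r)$ to the cone given by these conditions and $|q_i|\le K'\rho$, with $K'$ large. Apply Lemma 2.2 to the outer walls at stage $k$, with $s_F=-F\cdot w$, and to one extra wall $h_k=3\beta_k\rho$, with $s=0$. Hypothesis (5) holds for any $A$, as it did for $k=m$ in (a).

On the subcone $h_k\le2\beta_k\rho$, inequality (6) for the extra wall implies (6) for every inner wall. Away from the apex, where (5) is vacuous, only outer forms vanish in this subcone, and they change sign there. So the construction in (a) continues from stage $k-1$ down to stage $1$. It gives a function $\Psi^{(k)}$ satisfying (10) on

$$\mathcal D_k=\{h_k<2\beta_k\rho,\quad h_i>\beta_i\rho/2\ \text{ for }i>k\}.$$

Choose the primitive of $\psi_k$ to vanish on $h_k=\beta_k\rho$. Since $\psi_k<0$ here and $|q|=O(\rho)$, for small $\varepsilon$ we have

$$\Psi^{(k)}<0\ \text{ if }h_k\ge\tfrac32\beta_k\rho,\qquad \Psi^{(k)}\ge c\rho/\kappa_k\ \text{ if }h_k\le\tfrac34\beta_k\rho.$$

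In the second case $\Psi^{(k)}$ exceeds every $\Psi^{(i)}=O(\rho/\kappa_i)$ with $i<k$.

Let $\Psi$ be the maximum of $0$ and those $\Psi^{(k)}$ that are defined at the current point. By these estimates, $\Psi^{(k)}$ does not attain the maximum near the boundary of $\mathcal D_k$. Hence $\Psi$ is locally Lipschitz.

The function $0$ attains the maximum only if all $h_k>0$. In that case $e_j>0$ for $j\ge l$, and so $a\cdot w\ge0$. Thus $\dot\Psi\le a\cdot w$ almost everywhere, which proves (b). ∎

We can now state and prove the main result.

**Theorem 2.1** Let $n\ge2$ and $R,\delta>0$. There are positive levels $u_1,\dots,u_n$ and an open set $\mathcal T\subset\pi$, with $\operatorname{meas}((0,R]^n\setminus\mathcal T)<\delta$, such that the following hold for every $\theta\in\mathcal T$, every input satisfying (A1), and every gain.

(i) If $\hat\theta(0)\in E$, then $\hat\theta(t)\in E$ for all $t$.

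(ii) If $\hat\theta(0)\in\pi\setminus E$, then the trajectory stays in $\pi\setminus E$ and has finite length.

(iii) If $\hat\theta(0)\in\pi\setminus E$ and the switching is persistent, then $\hat\theta(t)$ converges to a point of $L$.

*Proof.* Part (i) follows from preservation of order.

Fix a regular vector $\theta^\circ$, to which $c_k$, $W_k$, $\mathcal F_k$ and $w^l$ will refer. We prove (ii) and (iii) for all $\theta$ near $\theta^\circ$ and all large $U$. This suffices: apply Lemma 2.1 with $\delta/n!$, take a compact set of regular vectors of nearly full measure, cover it by finitely many such neighborhoods, and include their permutations.

Below, $o(1)$ refers to $U\to\infty$ and $\theta\to\theta^\circ$. All constants are independent of the trajectory.

By (P1) and (P2), we can choose admissible cones $\mathcal K_m$ with the following vectors in their interiors. For $m=0$ the vector is $c_1$. For $1\le m<n$ they are $W_m(\lambda)$ with $\theta^\circ_m\le\lambda\le\theta^\circ_{m+1}$, and $V(\lambda)$ with $\theta_m^\circ+\Delta/3\le\lambda\le\theta^\circ_{m+1}$. The cone $\mathcal K_n$ is arbitrary.

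Define

$$f_j(\lambda)=\frac1{1+e^{u_j\lambda}},\qquad e=\sum_i\big(f(\hat\theta_i)-f(\theta_i)\big),\qquad V_j^U(\lambda)=\frac{u_j\,e^{v_j\lambda}}{U(1+e^{-u_j\lambda})^2}.$$

Thus $V^U$ is the derivative of $f$ with respect to $e^{-U\lambda}$. Put

$$x_i=e^{-U\hat\theta_i},\qquad z_i=1/x_i,\qquad M_i=x_i+\dots+x_n,$$

and use stars for the values at $\theta$. When $u=u_j$, let $a_j=4\gamma U^2e_j$ and let the other entries of $a$ vanish. Since $\tilde y=-2e_j$, equation (2) becomes

$$\dot z_i=a\cdot V^U(\hat\theta_i),\qquad \dot x_i=-x_i^2\,a\cdot V^U(\hat\theta_i). \tag{11}$$

We call $\int|a|\,dt$ the *activity*.

For $\lambda\ge\theta_1/2$, the ratios $V^U_j/V_j$ and $e^{U\lambda}f_j/V_j$ are $1+O(1/U)$ in $C^2$. For bounded $\lambda$ in this range and all $d\ge0$,

$$|V^U(\lambda+d)-V^U(\lambda)|\le Cde^{v_nd},\qquad de^{2v_nd}\le(e^{Ud}-1)/U. \tag{12}$$

Let $\eta=U^{-1/2}$. If $\hat\theta_k\ge\theta_1/2$ and $|M_k/M_k^*-1|\ge\eta/4$, then

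$$\sum_{i\ge k}\big(f(\hat\theta_i)-f(\theta_i)\big)=(M_k-M_k^*)\big(V(\lambda)+o(1)\big),\qquad\lambda=\min(\hat\theta_k,\theta_k). \tag{13}$$

Indeed, by (12), replacing $e^{U\lambda'}f(\lambda')$ with $V(\lambda)$ at each node $\lambda'$ costs $O(\max(M_k,M_k^*)/U)$, and $1/U=o(\eta)$.

Call node $i$ *locked* if $|M_i/M_i^*-1|\le\eta$. Then $x_i$ is comparable to $x_i^*$, and $\hat\theta_i=\theta_i+O(1/U)$.

In Steps 1–4 we assume that the total activity is infinite.

- Step 1: Node 1 becomes locked and stays locked.
- Step 2: If nodes $1,\dots,m$ stay locked, node $m+1$ separates from node $m$.
- Step 3: Node $m+1$ then becomes locked, unless it remains too large forever.
- Step 4: It cannot remain too large forever.
- Step 5: The activity is finite, and persistent switching forces the limit to be $\theta$.

*Proof of Step 1.* If $0<\hat\theta_1\le\theta_1/2$, all entries of $e$ are positive. Thus the trajectory stays in $\pi$, whatever its activity. Together with (13), this shows that all entries of $e$ have the sign of $M_1-M_1^*$ when $|M_1/M_1^*-1|\ge\eta/2$.

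In that region $M_1$ moves towards $M_1^*$, and $z_1$ is monotone with $|\dot z_1|\ge|a|/8$. Since $0<z_1\le n/M_1$, only finite activity can be spent there.

*Proof of Step 2.* Let $1\le m<n$. Divide time into consecutive *windows*, each of activity $z_m^*$. Use the coordinates

$$q_i=x_i-x_i^*\ (i<m),\qquad q_m=M_m-M_m^*,\qquad \zeta_i=z_i-z_m\ (i>m).$$

The trajectory lies in the box $|q_i|\le2\eta x_i^*$. Write $d_i=\hat\theta_i-\hat\theta_m$. By (11) and (12),

$$|\dot\zeta_i|\le Cd_ie^{v_nd_i}|a|\le C\zeta_i|a|/(Uz_m^*).$$

So each $\zeta_i$ changes by a factor $1+O(1/U)$ in a window. Over the window and the whole box, each $z_i$ with $i\ge m$ changes by a factor $1+O(\eta)$, as does $d_{m+1}$.

Let $\kappa_i=(x_i^*)^2$ for $i<m$, and let $\kappa_m$ be the value of $\sum_{i\ge m}x_i^2$ at the start of the window. Throughout the box, $\partial e/\partial q_i=c_i+o(1)$ for $i<m$, and (12) gives

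$$\frac{\partial e}{\partial q_m}=\frac{\sum_{i\ge m}x_i^2V^U(\hat\theta_i)}{\sum_{i\ge m}x_i^2}=c_m+o(1),\qquad \frac{\partial e}{\partial\zeta_i}=-x_i^2\Big(V^U(\hat\theta_i)-\frac{\partial e}{\partial q_m}\Big).$$

Consequently the time derivative of $e(q,\zeta(t))$ at fixed $q$ is $O(\kappa_m|a|/U)$.

Take $r=e(0,\zeta)$ and $\tau=\eta\kappa_m\int|a|$. Define $N$ by (7), and extend it by retracting $(q,\tau)$ onto its box. It is $o(1)$-Lipschitz, and (11) gives (9) with $\varepsilon=o(1)$.

Suppose the window starts with $\hat\theta_{m+1}\le\theta_m+2\Delta/3$. We claim that $r\in\mathcal K_m\setminus\{0\}$. Let $\lambda_i$ and $\bar x_i$ be the values of $\hat\theta_i$ and $x_i$ at $q=0$, and put $\tilde V(\lambda)=e^{U\lambda}f(\lambda)$. Since $\sum_{i\ge m}\bar x_i=M_m^*$,

$$r=\sum_{i\ge m}\bar x_i\big(\tilde V(\lambda_i)-\tilde V(\theta_m)\big)+O(x_{m+1}^*). \tag{14}$$

Now $\bar x_{m+1}\ge e^{U\Delta/4}x_{m+1}^*$, so $\bar x_m<x_m^*$ and all $\lambda_i>\theta_m$. Also $\bar x_{m+1}\le M_m^*/2$, so $\lambda_{m+1}-\theta_m\ge1/(2U)$.

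The term $i=m+1$ in (14) is therefore exponentially larger than the remainder, and than any term with $\lambda_i>\theta_{m+1}$. Each other term is a positive multiple of $W_m(\lambda_i)+o(1)$. This proves the claim. By (12) and (14) we also have $|r|=O(x_m^*/U)$, whence $B=O(\eta z_m^*)$.

Since

$$\dot\zeta_{m+1}=d_{m+1}\big(a\cdot W_m(\hat\theta_{m+1})+o(1)|a|\big),$$

Lemma 2.4(a) shows that $\zeta_{m+1}$ increases over the window by at least

$$c\,d_{m+1}z_m^*\ge(c'/U)\min(\zeta_{m+1},z_m^*).$$

Here $\zeta_{m+1}>0$ because the trajectory avoids $E$. These increases continue until a window starts with $\hat\theta_{m+1}>\theta_m+2\Delta/3$, and they resume whenever this inequality fails. Every window changes $\zeta_{m+1}$ by only a factor $1+O(1/U)$. Hence, from some time on,

$$\hat\theta_{m+1}\ge\theta_m+\Delta/2. \tag{15}$$

*Proof of Step 3.* Now take $q_i=x_i-x_i^*$ and $\kappa_i=(x_i^*)^2$ for all $i\le m$, with $\tau=0$ and

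$$r=\sum_{i>m}\big(f(\hat\theta_i)-f(\theta_i)\big).$$

By (15), $|r|/x_m^*$ and $|\dot r|/(\kappa_m|a|)$ are exponentially small. Put $\mu=M_{m+1}/M_{m+1}^*$. By (13), any interval on which $|\mu-1|\ge\eta/4$ carries an $o(1)$-motion, with

$$r\in\operatorname{sgn}(\mu-1)\,\mathcal K_m,\qquad B=O(\eta z_m^*).$$

In a window, each $x_i$ with $i>m$ has an exponentially small relative change. Suppose a window starts with $\mu\ge1/2$ and $|\mu-1|\ge\eta/3$. Then $\hat\theta_{m+1}\le\theta_{m+1}+o(1)$, and

$$\dot M_{m+1}=-\Big(\sum_{i>m}x_i^2\Big)\big(a\cdot V(\hat\theta_{m+1})+o(1)|a|\big).$$

By Lemma 2.4(a), $\mu$ moves towards $1$ by an amount bounded below independently of the window. Therefore, if $\mu\ge1/2$ at the start of some window, node $m+1$ becomes locked and stays locked. Otherwise $\mu<3/4$ forever.

*Proof of Step 4.* Suppose that $\mu<3/4$ forever. By (13), $r\in-\mathcal K_m$ and $|r|$ is comparable to $M_{m+1}^*$.

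We first bound $q$. Let $K_0$ be a large constant, and consider an interval on which

$$|q_k|\ge K_0(|q_{k+1}|+\dots+|q_m|+|r|).$$

The contribution to $e$ of the nodes $i\ge k$ is then $q_k(c_k+O(1/K_0)+o(1))$, which lies in $\operatorname{sgn}(q_k)\mathcal K_{k-1}$. Apply Lemma 2.4(a) with $k-1$ in place of $m$ and $w$ parallel to $c_k$. It bounds the change of $|q_k|$ above by

$$-c\kappa_k\ell+o(1)\sup|q|.$$

Each such interval must therefore end. The finite numbers $Y_k=\limsup|q_k|$ satisfy

$$Y_k\le K_0\Big(\sum_{i>k}Y_i+CM_{m+1}^*\Big)+o(1)\sum_iY_i.$$

It follows that eventually $|q|\le K|r|$, with $K$ independent of $U$. Hence Lemma 2.4(b) applies.

For $\lambda\ge\theta_m+\Delta/2$, the ratios $V^U_j(\lambda)/w^1_j$ increase with $j$ and exceed $1/2$. Thus $V^U(\lambda)$ is a nonnegative combination of the $w^l$, with coefficient at least $1/2$ on $w^1$. Using Lemma 2.4(a) for $w^1$ and (b) for the others, we obtain

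$$\int a\cdot V^U(\lambda)\,dt\le-c\ell+Ce^{v_n\lambda}z_m^*. \tag{16}$$

Let $\lambda$ be the current value of $\hat\theta_{m+1}$, and let $Q=e^{U(\lambda-\theta_m)/2}$. Uniformly in $\lambda$, we have $e^{2v_n\lambda}=o(Q)$. Over the next interval of activity $\ell=Qz_m^*$, the vector $V^U(\hat\theta_{m+1})$ changes by $O(e^{2v_n\lambda}/Q)=o(1)$.

By (11) and (16), $z_{m+1}$ then decreases by at least $c\ell/2\ge cz_m^*/2$. This can be repeated indefinitely, which contradicts $z_{m+1}>0$.

*Proof of Step 5.* If the activity were infinite, Steps 1–4 would eventually lock all $n$ nodes. Every later interval would carry an $o(1)$-motion with $m=n$ and $r=0$. Lemma 2.4(a) with $w=0$ bounds its activity by $C\eta z_n^*$, a contradiction. So the activity is finite. Since $|\dot{\hat\theta}_i|\le|a|/U$, part (ii) follows.

In particular the trajectory has a limit, and $\int_{\{u=u_j\}}\gamma|e_j|\,dt<\infty$ for every $j$. Under persistent switching, $e=0$ at the limit.

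Node 1 is locked at this point, by the signs found in Step 1. Suppose nodes $1,\dots,m$ are locked there and node $m+1$ is not. If $\hat\theta_{m+1}\le\theta_m+2\Delta/3$, use the coordinates of Step 2, and otherwise those of Step 3. Either gives

$$e=\sum_{i\le m}q_ic_i+r+o(1)|q|,\qquad 0\ne r\in\pm\mathcal K_m.$$

The cone $\mathcal K_m$ meets the span of $c_1,\dots,c_m$ only at zero, because $\mathcal F_{m+1}$ is nonempty. Hence $|e|\ge c(|q|+|r|)>0$, a contradiction.

All nodes are therefore locked. Then $0=e=\sum q_ic_i+o(1)|q|$, so $q=0$ and the limit is $\theta$. ∎

In [1] the two levels are unrestricted. With three nodes, some prior information about the weights must enter their choice.

**Proposition 2.1** Let $n=3$. For any finite set of at least two positive levels, there are $\theta,\hat\theta(0)\in\pi\setminus E$ and a persistent switching signal, with $\gamma=1$, for which $\hat\theta$ does not converge to $L$.

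*Proof.* Take $\theta=\epsilon(1,2,3)$, write $\hat\theta=\epsilon w$, and let $w(0)=(1,30,32)$. Let $J$ be the sum of the squared output errors over all levels. Put $h_1=\sum w_i-6$ and $h_3=\sum w_i^3-36$. The vectors $(u_j)$ and $(u_j^3)$ are independent, so expanding $g$ gives

$$J=\alpha\epsilon^2H^2+\epsilon^6\big(\beta h_3^2+O(\epsilon^2)\big),\qquad H=h_1+O(\epsilon^2),$$

smoothly on compact sets, with $\alpha,\beta>0$.

Apply Tikhonov's theorem [16] to the gradient flow of $J$, with $H$ as the fast variable and first integrals of $\nabla H$ as the slow ones. As $\epsilon\to0$, the flow first projects $w(0)$ orthogonally onto the plane $h_1=0$, reaching $(-18,11,13)$. It then follows the gradient flow of $h_3^2$ in that plane, with $H=O(\epsilon^4)$.

On the plane, $h_3=3(60-s_1s_2s_3)$, where $s_i=6-w_i$. Initially $s=(24,-5,-7)$. While $s_1s_2s_3\ge60$, the signs of the $s_i$ cannot change. The tangential derivatives $s_3(s_2-s_1)$ and $s_2(s_3-s_1)$ cannot both be small there. So the reduced flow is bounded and $h_3\to0$.

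For any $c>0$ and small enough $\epsilon$, the gradient flow thus reaches a point with $w_1+w_3<0$ and $J<c\epsilon^6$.

On the plane $w_1+w_3=0$, two nodes cancel, and $h_1=0$ forces $h_3=180$. Hence $J\ge c_0\epsilon^6$ on this plane. For bounded $w_2$ this follows from the expansion, and for larger $|w_2|$ from monotonicity of $g$. Choose $c=c_0/2$.

Finally, cycle through the levels with equal dwell times that shrink sufficiently fast. By averaging, the on-line trajectory reaches the region $\{w_1+w_3<0,\ J<c\epsilon^6\}$, and afterwards $J$ never rises by as much as $c\epsilon^6$. It cannot cross the plane again, and so cannot approach $L$. ∎

In Theorem 2.1 the levels are fixed before the initial estimate, the gain and the switching signal are known. The initial estimate may be arbitrarily large, or arbitrarily close to $E$. For one fast node, the region between the extreme walls of Lemma 2.3 plays the role of the invariant region in [1]. For several fast nodes, the walls must be followed through all their successive projections, which is the purpose of the sets $\mathcal F_k$.

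The theorem has two limitations. The levels are very large and are obtained by compactness, so it gives no practical convergence rate. It also omits a small set of true weights, because Lemma 2.1 excludes certain coincidences among the $\theta_i$. We do not know whether one set of levels can serve every vector in an arbitrary compact subset of $\pi\setminus E$.
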